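# Truthful Sharing of the Surplus from Cooperation under Strictly Proper Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters who disagree can obtain a riskless surplus from a strictly proper scoring rule by coordinating their reports, but first they must tell each other what they believe. We ask how much of the surplus they can keep if honesty inside the coalition must be a dominant strategy and no member may lose in any state. Two members with full-support beliefs keep nothing. With $m$ states and $c>m$ members, a simple rebate returns the fraction $(c-m)/(c-1)$ or more under every continuous strictly proper rule. In the worst case over rules, the condition $c>m$ is necessary and a loss of order $1/c$ is unavoidable. For a class of regular rules, however, a coalition in which every member has a small share of the weight can keep the entire surplus. The class includes the spherical and generalized logarithmic rules, and the logarithmic rule when beliefs are bounded away from zero. For these three rules no state-independent bonuses can do so, at any coalition size. The results carry over to self-financed competitive mechanisms.

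## 1 Introduction

A decision maker who pays a panel of experts by a strictly proper scoring rule gives each of them, acting alone, a reason to be honest (Savage 1971). The panel as a whole has a reason not to be. Following an observation of French (1985), Chun and Shachter (2011) showed for the standard rules that players who disagree earn more in every state by submitting a common report. Neyman and Roughgarden (2021) identified the best such report for general continuous rules.

Later work has sought mechanisms without arbitrage. Chen et al. (2014) removed arbitrage by individuals from wagering mechanisms. Freeman et al. (2020) and Neyman and Roughgarden (2022) removed arbitrage by coalitions, and Edwards (2024) proposed randomized mechanisms against gains in expectation. The coalitions in this work know their members' beliefs.

Beliefs are private, however, and the surplus grows with disagreement. A member who is promised a share of it may therefore exaggerate, so the coalition has an elicitation problem of its own. The only result on this problem that we know of is in the conclusion of Chun and Shachter (2011), summarizing Chun (2011). Under the quadratic rule with proportional shares, honesty is a Bayesian Nash equilibrium if each member expects the others' average belief to equal his own.

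In this paper we ask how much of the surplus can reach the members with no assumption about what they expect of one another. We require that honesty be a dominant strategy and that joining be riskless for every member. Equivalently, we ask how much of her guaranteed profit an intermediary is able to give back. We find that some positive fraction can be guaranteed under every continuous rule exactly when members outnumber states. Our main result is that, under regular rules, a coalition of sufficiently small members can keep all of the surplus.

Bidding rings at auctions face a similar internal problem (Graham and Marshall 1987, McAfee and McMillan 1992). We borrow the idea of rebates computed from the other players' reports from Bailey (1997) and Cavallo (2006), and the worst-case criterion from Guo and Conitzer (2009) and Moulin (2009). Such rebates balance the budget in quadratic environments (Groves and Loeb 1975), but generically they cannot (Laffont and Maskin 1980, Walker 1980). The same obstruction arises here. We get around it by letting one member's bonus depend on the state and on his own announcement, and by moving the common report slightly to pay for this.

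Section 2 defines sharing rules. Sections 3 and 4 treat traditional and competitive scoring rules, and Section 5 lists what remains open. The two longer proofs are in the Appendix.

## 2 Scoring Rules and Sharing Rules

An uncertain event has $m\ge2$ states, and forecasts lie in the simplex $\Delta\subset\mathbb R^m$. We write $S(r)\in\mathbb R^m$ for the vector of scores that a strictly proper rule assigns to report $r$. The expected score $G(x)=x\cdot S(x)$ is strictly convex, and $x\mapsto x\cdot S(r)$ is its tangent plane at $r$. Throughout, either $S$ is continuous on $\Delta$, so that $G$ is continuously differentiable, or $S$ is the logarithmic rule and reports have full support. The divergence $D(x,r)=G(x)-x\cdot S(r)$ is convex in $x$ and positive for $x\ne r$.

A coalition has $c\ge2$ risk neutral members with weights $w_i>0$ and total weight $W$. The decision maker pays $w_iS(r_i)$ for report $r_i$. Member $i$ has a private belief $p_i$ in a known convex set $K$, which is the set of all reports unless stated otherwise.

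The members announce $p=(p_1,\dots,p_c)\in K^c$ to an intermediary, who reports on their behalf and collects the scores. She pays member $i$ the vector $w_iS(p_i)+B_i(p)$, where $B_i(p)\in\mathbb R^m$ is his *bonus*. If $A(p)$ is the sum of these payments, the profit that she can still guarantee is the *residual*

$$L(p)=\max_{r_1,\dots,r_c}\ \min_j\Big[\sum_i w_iS(r_i)-A(p)\Big]_j .$$

The bonuses form a *sharing rule* if they are

- **truthful:** $z\mapsto w_iS(z)+B_i(z,p_{-i})$ is strictly proper on $K$ for all $i$ and $p_{-i}$;
- **riskless:** $B_i(p)\ge0$ in every state; and
- **feasible:** $L(p)\ge0$.

The second condition makes the arrangement an arbitrage for each member. Without it, one member could pay the others their scores and bet the whole weight on his own belief.

A sharing rule is *flat* if each bonus is the same in all states. It is *complete* if for every $p$ there is a report $Q$ with $A(p)=WS(Q)$. The members then receive everything the decision maker pays, in every state, and no further arbitrage is available.

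Let $\Gamma(x)=\sum_iw_iD(x,p_i)$. The next lemma is essentially the max-min characterization of Neyman and Roughgarden (2021).

**Lemma 1** (Residual). $L(p)=\min_{x\in\Delta}\big[\Gamma(x)-x\cdot\sum_iB_i(p)\big]$.

*Proof.* The bracket equals $WG(x)-x\cdot A$. Let $q$ minimize it. The derivative at $q$ toward the $j$th vertex is nonnegative, which says $WS_j(q)-A_j\ge WG(q)-q\cdot A$. So identical reports $q$ guarantee the minimum. By propriety, no reports yield a larger profit in expectation under $q$. □

With no bonuses, the residual is the *surplus from cooperation* $J(p)=\min\Gamma$, which is positive exactly when the members disagree. Flat bonuses $h_i$ leave $L=J-\sum_ih_i$, and a complete rule leaves $L=0$.

Our impossibility results use truthfulness only through the following envelope argument.

**Lemma 2** (Dependence on One's Own Announcement). *Given a sharing rule, fix $i$ and $p_{-i}$, and write $B(z)=B_i(z,p_{-i})$ and $H(z)=z\cdot B(z)$. Along a segment $z_t=z+t(z'-z)$ in $K$, the function $H(z_t)$ is Lipschitz with derivative $(z'-z)\cdot B(z_t)$ almost everywhere. If $z'\ge\alpha z$ componentwise with $0<\alpha\le1$, then $H(z')\ge\alpha H(z)$.*

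*Proof.* For any proper rule $T$, the function $z_t\cdot T(z_t)$ is convex with subgradient $(z'-z)\cdot T(z_t)$ at every $t\in[0,1]$. Applying this to $w_iS+B$ and to $w_iS$ and subtracting gives the first claim. With $\beta_t=1-t(1-\alpha)$, it follows that

$$\frac{d}{dt}\frac{H(z_t)}{\beta_t}=\frac{(z'-\alpha z)\cdot B(z_t)}{\beta_t^2}\ge0$$

almost everywhere. Integrate over $[0,1]$. □

## 3 Sharing with Traditional Scoring Rules

Table 1 summarizes this section.

Table 1: The fraction of the surplus that does not reach the members

| Coalition | Scoring rule | Fraction $L/J$ |
|---|---|---|
| $c=2$, full-support beliefs | any | always $1$ |
| $c\le m$ | worst case | no bound below $1$ |
| $c>m$ | any | at most $(m-1)/(c-1)$ is attainable |
| $c>m$ | worst case | no bound below $\varepsilon_0/c$ |
| $c\ge3$ | quadratic | $0$ is attainable |
| all $w_i/W$ small | regular on $K$ | $0$ is attainable |

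### 3.1 Coalitions of Two

An intermediary profits from any two players who disagree, but she cannot pass the profit on.

**Theorem 1** (No Sharing in Pairs). *If $c=2$, every sharing rule pays zero bonuses whenever both beliefs have full support.*

*Proof.* At the profile $(p_2,p_2)$ we have $\Gamma(p_2)=0$. Feasibility and Lemma 1 then force $p_2\cdot B_1(p_2,p_2)=0$. Since $p_2\ge\alpha p_1$ for some $\alpha>0$, Lemma 2 gives $p_1\cdot B_1(p_1,p_2)=0$. As $p_1$ has full support, $B_1(p_1,p_2)=0$. The argument for member 2 is the same. □

### 3.2 Coalitions of Three or More

A third member can safely be paid for the disagreement between the other two. Let $J_{-i}$ be the surplus of the coalition without member $i$.

**Theorem 2** (A Guarantee for Every Rule). *For $c\ge3$ and any weights, the flat bonuses $h_i=J_{-i}/(c-1)$ form a sharing rule whose total bonus is positive whenever the members disagree. If $c>m$, then*

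$$\sum_ih_i\ \ge\ \frac{c-m}{c-1}\,J .$$

*Proof.* The bonus $h_i$ is nonnegative and does not depend on $p_i$, so the rule is riskless and truthful. Put $f_k(x)=w_kD(x,p_k)$, and let $q$ minimize $\Gamma$. Then $\sum_iJ_{-i}\le\sum_i\sum_{k\ne i}f_k(q)=(c-1)J$, so the rule is feasible. If two members disagree, every other member has a positive bonus.

Now let $c>m$, and let $x_i$ minimize $\sum_{k\ne i}f_k$. Consider the convex sets

$$X_k=\Big\{\sum_{i\ne k}\lambda_ix_i:\ \sum_{i\ne k}\lambda_i=1,\ \ 0\le\lambda_i\le\frac1{c-m}\Big\},\qquad k=1,\dots,c.$$

Any $m$ of them have a common point, namely the average of the $x_i$ over the remaining $c-m$ indices. Since $\Delta$ has dimension $m-1$, Helly's theorem gives a point $x$ in all of them. Each $f_k$ is convex and nonnegative, so

$$J\le\sum_kf_k(x)\le\frac1{c-m}\sum_k\sum_{i\ne k}f_k(x_i)=\frac1{c-m}\sum_iJ_{-i}.\qquad\square$$

Calafiore and Campi (2005) use Helly's theorem in a related way, to count the constraints whose removal changes a convex program. The threshold that it produces here cannot be improved, even by bonuses that are not flat.

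**Theorem 3** (Limits of Sharing). *For each $m\ge2$ there is an infinitely differentiable strictly proper rule on $K=\Delta$ with the following property. For any $c\ge2$ and any weights, if a sharing rule satisfies $L\le\varepsilon J$ at all profiles, then*

1. *$\varepsilon\ge1$ if $c\le m$;*
2. *$\varepsilon\ge1/2$ if $c=m+1$; and*
3. *$\varepsilon\ge\varepsilon_0/c$, where $\varepsilon_0>0$ is an absolute constant.*

The proof is in Appendix A. Thus the loss in Theorem 2 has the optimal order for fixed $m$, and it is exactly optimal for three members and a binary event.

### 3.3 Complete Sharing

The curvature of the rule in Theorem 3 vanishes at a point. We now turn to rules with positive curvature. Identify the hyperplane containing $\Delta$ with $\mathbb R^{m-1}$, take gradients there, and let $F$ be the convex conjugate of $G$. With $\theta_i=\nabla G(p_i)$, the tangent plane at $p_i$ is $\langle\theta_i,x\rangle-F(\theta_i)$, so

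$$J=\sum_iw_iF(\theta_i)-WF\Big(\sum_i\frac{w_i}{W}\theta_i\Big).\tag{1}$$

Flat bonuses meet the obstruction of Laffont and Maskin (1980) and Walker (1980).

**Theorem 4** (Obstruction for Flat Bonuses). *Let $G$ be $C^\infty$ with positive definite Hessian near an interior point $x$ of $K$. If a flat sharing rule has $L\equiv0$, then $F$ is a polynomial of degree less than $c$ near $\nabla G(x)$.*

*Proof.* By the derivative formula in Lemma 2, a flat bonus does not depend on its recipient's announcement. So $J$ is a sum of functions that each omit one $\theta_i$. Let the $\theta_i$ range over a small ball around $\nabla G(x)$, and take one finite difference in each of them. This annihilates $J$ and every term $w_iF(\theta_i)$. By (1), all differences of $F$ of order $c$ vanish. □

State-dependent bonuses can do better. Let $K$ be compact with nonempty interior. We say that $S$ is *regular on $K$* if the following hold.

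- **(R1)** Near $K$, the function $G$ agrees on $\Delta$ with a $C^\infty$ function that has positive definite Hessian on a neighborhood of $K$ in $\mathbb R^{m-1}$.
- **(R2)** There is $\kappa>0$ such that, for any finite family of beliefs in $K$ with weights summing to one, some $q\in K$ satisfies $\nabla G(q)=\sum_iw_i\nabla G(p_i)$ and $q_j\ge\kappa J$ for all $j$.

The point $q$ is the common report whose surplus is the same in all states. Its existence is the convex exposure condition of Neyman and Roughgarden (2021). The inequality leaves room to perturb it within the simplex.

**Theorem 5** (Complete Sharing). *If $S$ is regular on $K$, there is $\delta>0$, depending only on $S$ and $K$, such that every coalition with $\max_iw_i\le\delta W$ has a complete sharing rule.*

The proof is in Appendix B. All members but one receive flat bonuses. The last member takes what is left, and the common report is adjusted so that what is left is strictly proper for him. This requirement is a first-order partial differential equation, which we solve along its characteristics.

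### 3.4 Examples

We omit the additive constants of the standard rules and set their scale to one. In Examples 2–4 the weights sum to one and (R1) is immediate.

**Example 1** (Quadratic Scoring Rule). Reporting the weighted mean earns the surplus

$$J=\frac1W\sum_{i<k}w_iw_k\|p_i-p_k\|^2$$

in every state. For $c\ge3$, divide each pair's term equally among the other $c-2$ members. This is a flat and complete sharing rule, in the manner of Groves and Loeb (1975). It needs no assumption on what members expect of one another.

**Example 2** (Logarithmic Scoring Rules). For the logarithmic rule, fix $\Lambda>1$ and let $K=\{x\in\Delta:x_j\le\Lambda x_k\text{ for all }j,k\}$. These sets exhaust the interior of $\Delta$. The normalized geometric mean $q$ stays in $K$, its coordinates are at least $1/(m\Lambda)$, and $J$ is bounded. So (R2) holds.

The generalized logarithmic rule has $G(x)=\sum_j(x_j+l)\log(x_j+l)$ with $l>0$. Equations (7) and (8) of Chun and Shachter (2011) give

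$$q_j+l=e^{J/(1+ml)}\prod_i(p_{ij}+l)^{w_i}\ge l\,e^{J/(1+ml)} .$$

Hence $q_j\ge lJ/(1+ml)$, and the rule is regular on all of $\Delta$.

For both rules $F$ is locally a multiple of $\log\sum_je^{\theta_j}$, up to affine terms, and this is not a polynomial. Coalitions of small members therefore have a complete sharing rule, while no coalition has one that is both flat and complete.

**Example 3** (Spherical Scoring Rule). Theorem 3 of Chun and Shachter (2011) constructs $q\in\Delta$ with $q_j/\|q\|=J+\sum_iw_ip_{ij}/\|p_i\|$. Hence $q_j\ge J/\sqrt m$, and the rule is regular on $\Delta$. With the origin at the uniform forecast, $F(\theta)=-\sqrt{(1-|\theta|^2)/m}$ locally, so the same two conclusions hold.

**Example 4** (Binary Events). Let $G$ be $C^\infty$ on $[0,1]$ with $G''>0$, and let $G'(q)=\sum_iw_iG'(p_i)$. Then

$$J\le\sum_iw_iD(0,p_i)\le\sum_iw_i\big(G'(p_i)-G'(0)\big)\le q\max G'',$$

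and symmetrically for $1-q$. Every such rule is regular on $[0,1]$.

## 4 Sharing with Competitive Scoring Rules

The self-financed mechanisms of Kilgour and Gerchak (2004) and Lambert et al. (2008) pay

$$\Pi_i(r)=w_iS(r_i)-\frac{w_i}{w_{\mathcal N}}\sum_{k\in\mathcal N}w_kS(r_k),$$

where $\mathcal N$ is the set of all players and $w_{\mathcal N}$ is their total wager. Fix the outsiders' reports, and suppose $\gamma=1-W/w_{\mathcal N}>0$. Member $i$ now receives $\Pi_i(p)+B_i(p)$. The definitions of Section 2 apply with $\Pi_i$ in place of $w_iS$.

**Theorem 6** (Self-Financed Competitive Mechanisms). *The surplus under the competitive mechanism is $\gamma J$. If $B$ is a sharing rule for the traditional contract with residual $L$, then $\gamma B$ is a sharing rule for the competitive mechanism with residual $\gamma L$, and it is complete if $B$ is. Theorems 1, 3 and 4 also hold for the competitive mechanism, with its own surplus and residual.*

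*Proof.* The coalition collects $\gamma\sum_iw_iS(r_i)$ plus a fixed vector. This gives the claims about the surplus, the residual and completeness. Up to terms that do not depend on $p_i$, member $i$ receives

$$\gamma\big(w_iS(p_i)+B_i(p)\big)+w_i\frac{W-w_i}{w_{\mathcal N}}S(p_i),$$

which is strictly proper.

Conversely, let $B$ be a competitive sharing rule. Then $B/\gamma$ is riskless and feasible for the traditional contract. It also satisfies Lemma 2, whose proof applies with $w_i(1-w_i/w_{\mathcal N})$ in place of $w_i$. The proofs of Theorems 1, 3 and 4 use nothing else. □

Hanson's (2003) market scoring rule is simpler. Suppose, as Chun and Shachter (2011) do, that each member follows an outsider whose report is independent of the coalition's reports. Each member is then paid $S(r_i)$ plus a fixed vector, and Section 3 applies with unit weights.

## 5 Conclusions

Private beliefs prevent a pair of forecasters with full-support beliefs from sharing an arbitrage in dominant strategies. They are little obstacle to a large coalition. Such a coalition keeps almost all of the surplus under every rule considered here, and all of it under a regular rule if its members' weights are small. A decision maker should therefore not count on mutual distrust to keep a large panel honest.

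Several questions remain open. We have not determined how the worst-case loss depends on $m$ between $\varepsilon_0/c$ and $(m-1)/(c-1)$. We have not computed $\delta$ in Theorem 5. In particular, we do not know whether three members suffice for the spherical rule, or whether the logarithmic rule admits complete sharing on the whole open simplex. Finally, our sharing rules guard against lies by individuals, and we make no claim about coalitions inside the coalition.

## References

[1] Bailey, M.J. (1997), The Demand Revealing Process: To Distribute the Surplus, *Public Choice* 91, 107-126.

[2] Calafiore, G., Campi, M.C. (2005), Uncertain Convex Programs: Randomized Solutions and Confidence Levels, *Mathematical Programming* 102, 25-46.

[3] Cavallo, R. (2006), Optimal Decision-Making with Minimal Waste: Strategyproof Redistribution of VCG Payments, *Proceedings of AAMAS*, 882-889.

[4] Chen, Y., Devanur, N.R., Pennock, D.M., Vaughan, J.W. (2014), Removing Arbitrage from Wagering Mechanisms, *Proceedings of EC*, 377-394.

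[5] Chun, S. (2011), Strictly Proper Mechanisms with Cooperating Players, Doctoral thesis, Stanford University.

[6] Chun, S., Shachter, R.D. (2011), Strictly Proper Mechanisms with Cooperating Players, *Proceedings of UAI*, 125-134. arXiv:1202.3710.

[7] Edwards, J. (2024), Strictly Proper Scoring Mechanisms Without Expected Arbitrage, arXiv:2409.07046.

[8] Freeman, R., Pennock, D.M., Peters, D., Waggoner, B. (2020), Preventing Arbitrage from Collusion When Eliciting Probabilities, *Proceedings of AAAI*, 1958-1965.

[9] French, S. (1985), Group Consensus Probability Distributions: A Critical Survey, *Bayesian Statistics 2*, 183-202.

[10] Graham, D.A., Marshall, R.C. (1987), Collusive Bidder Behavior at Single-Object Second-Price and English Auctions, *Journal of Political Economy* 95, 1217-1239.

[11] Groves, T., Loeb, M. (1975), Incentives and Public Inputs, *Journal of Public Economics* 4, 211-226.

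[12] Guo, M., Conitzer, V. (2009), Worst-Case Optimal Redistribution of VCG Payments in Multi-Unit Auctions, *Games and Economic Behavior* 67, 69-98.

[13] Hanson, R. (2003), Combinatorial Information Market Design, *Information Systems Frontiers* 5, 107-119.

[14] Kilgour, D.M., Gerchak, Y. (2004), Elicitation of Probabilities Using Competitive Scoring Rules, *Decision Analysis* 1, 108-113.

[15] Laffont, J.-J., Maskin, E. (1980), A Differential Approach to Dominant Strategy Mechanisms, *Econometrica* 48, 1507-1520.

[16] Lambert, N., Langford, J., Wortman, J., Chen, Y., Reeves, D., Shoham, Y., Pennock, D.M. (2008), Self-Financed Wagering Mechanisms for Forecasting, *Proceedings of EC*, 170-179.

[17] Lukes, D.L. (1969), Optimal Regulation of Nonlinear Dynamical Systems, *SIAM Journal on Control* 7, 75-100.

[18] McAfee, R.P., McMillan, J. (1992), Bidding Rings, *American Economic Review* 82, 579-599.

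[19] Moulin, H. (2009), Almost Budget-Balanced VCG Mechanisms to Assign Multiple Objects, *Journal of Economic Theory* 144, 96-119.

[20] Neyman, E., Roughgarden, T. (2021), From Proper Scoring Rules to Max-Min Optimal Forecast Aggregation, *Proceedings of EC*. arXiv:2102.07081.

[21] Neyman, E., Roughgarden, T. (2022), Strictly Proper Contract Functions Can Be Arbitrage-Free, *Proceedings of AAAI*, 5150-5155.

[22] Savage, L.J. (1971), Elicitation of Personal Probabilities and Expectations, *Journal of the American Statistical Association* 66, 783-801.

[23] Walker, M. (1980), On the Nonexistence of a Dominant Strategy Mechanism for Making Optimal Public Decisions, *Econometrica* 48, 1521-1540.

## A Proof of Theorem 3

Let $u$ be the uniform forecast and $e_j$ the $j$th unit vector. Put $\varphi(y)=e^{-1/y}$ for $y>0$, $\varphi(0)=0$, and $\varphi(y)=e^{-m/|y|}$ for $y<0$. This function is $C^\infty$ and strictly convex on $[1/m-1,1/m]$. Our scoring rule has

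$$G(x)=\sum_j\varphi(u_j-x_j).$$

As $r\downarrow0$, the ratio $\varphi(ar)/\varphi(r)$ tends to $0$ for $0<a<1$ and to $\infty$ for $a>1$. We magnify a neighborhood of $u$ and show that every sharing rule behaves there like a flat one.

**Rescaling.** For $t\in\mathbb R^m$ let

$$F_r(t)=\max_{x\in\Delta}\Big[\frac{t\cdot(x-u)}r-\frac{G(x)}{\varphi(r)}\Big],\qquad N(t)=m\max_jt_j-\sum_jt_j,$$

and let $p^r(t)$ be the maximizer. We claim that $p^r(t)\to u$ and $F_r(t)\to N(t)$, uniformly for bounded $t$.

Write $x=u-ry$ and $a=\max_jy_j$. The numbers $a-y_j$ are nonnegative and sum to $ma$, so $-t\cdot y\le aN(t)$. Also $G(x)\ge\varphi(ar)$. Fix $a_0>1$. If $a\ge a_0$, convexity of $\varphi$ bounds the objective by

$$a\Big[N(t)-\frac{\varphi(a_0r)}{a_0\varphi(r)}\Big],$$

which is negative for small $r$, whereas $x=u$ gives zero. So the maximizer has $a<a_0$. Hence $p^r(t)=u+O(r)$ and $F_r(t)\le a_0N(t)$.

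For the lower bound, take $0<a<1$ and $y=a(\mathbf 1-me_j)$, where $t_j$ is maximal. This gives $F_r(t)\ge aN(t)-m\varphi(ar)/\varphi(r)$, and the claim follows.

**The limiting problem.** Fix $t=(t_1,\dots,t_c)\in(\mathbb Z^m)^c$, and put $s=\sum_it_i$ and $p_i=p^r(t_i/w_i)$. For small $r$ these beliefs are interior, so their tangent planes satisfy

$$\frac{w_i\,x\cdot S(p_i)}{\varphi(r)}=\frac{t_i\cdot(x-u)}r-w_iF_r(t_i/w_i).$$

Therefore, for any $b\in\mathbb R^m$,

$$\min_x\Big[\frac{\Gamma(x)}{\varphi(r)}-x\cdot b\Big]=\sum_iw_iF_r\Big(\frac{t_i}{w_i}\Big)-WF_r\Big(\frac{s+rb}W\Big)-u\cdot b.\tag{2}$$

Taking $b=0$ shows that

$$\frac{J}{m\varphi(r)}\to J_0(t):=\sum_i\max_jt_{ij}-\max_js_j .$$

The minimizer of $\Gamma$ is $q=p^r(s/W)$, which tends to $u$. Feasibility gives $q\cdot\sum_iB_i\le J$. Since the bonuses are nonnegative, all their coordinates are $O(\varphi(r))$. Taking $b=\sum_iB_i/\varphi(r)$ in (2), and using $p_i\to u$, we obtain

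$$L=J-\sum_ip_i\cdot B_i+o(\varphi(r)).$$

By a diagonal argument, there is a sequence $r\to0$ along which $p_i\cdot B_i/(m\varphi(r))$ converges for every $i$ and every integer profile $t$. Changing $t_i$ multiplies each coordinate of $p_i$ by $1+o(1)$. By Lemma 2, the limit therefore does not depend on $t_i$. Calling it $h_i(t_{-i})$, we have

$$h_i\ge0,\qquad(1-\varepsilon)J_0(t)\le\sum_ih_i(t_{-i})\le J_0(t).\tag{3}$$

**Part 1.** Partition the states into $c$ nonempty blocks, and let $t_i$ be minus the indicator of block $i$. Then $J_0(t)=1$. Replacing any $t_i$ by $0$ makes $J_0$ zero, so every $h_i(t_{-i})$ vanishes. Thus $\varepsilon\ge1$.

**Part 2.** At $(-e_1,\dots,-e_m,0)$ we have $J_0=1$, and $h_1,\dots,h_m$ vanish as in Part 1. So $h_{m+1}\ge1-\varepsilon$ there. Exchanging the last two members gives the same bound for $h_m$. Both bounds apply at $(-e_1,\dots,-e_m,-e_m)$, where $J_0=1$. Thus $2(1-\varepsilon)\le1$.

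**Part 3.** Take $t_i=k_ie_1$ with $k_i\in\mathbb Z$, and now write $s=\sum_ik_i$. Then $J_0=\frac12(\sum_i|k_i|-|s|)$.

Let $\rho$ be the probability distribution on $\mathbb Z$ proportional to $(\sin(\pi k/8)/k)^4$, with the limiting value at $k=0$. It has a finite absolute mean $\bar k$. Its Fourier transform $\hat\rho$ is a multiple of the fourfold convolution of the indicator of $[-\pi/8,\pi/8]$. So $\hat\rho\ge0$ and $\hat\rho(\omega)\hat\rho(\omega+\pi)\equiv0$. The latter identity means that $\sum_k(-1)^k\rho(k)\rho(k+n)=0$ for every $n$. Hence the signed measure

$$\nu(k_1,\dots,k_c)=\rho(s)\prod_i(-1)^{k_i}\rho(k_i)$$

annihilates every function of at most linear growth that omits a coordinate. This includes the constants, each $|k_i|$, and each $h_i$. Summing $J_0-\sum_ih_i$ against $\nu$ and using (3), we get

$$\Big|\sum_k\nu(k)|s|\Big|\le\varepsilon\sum_k|\nu(k)|\sum_i|k_i|.\tag{4}$$

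Let $P_n$ be the $n$-fold convolution of $\rho$. Its transform is nonnegative, so $P_n$ is largest at $0$. The right side of (4) is therefore at most $\varepsilon c\bar kP_{c-1}(0)$.

The left side is $|\sum_sf(s)|s||$, where $f(s)=(-1)^s\rho(s)P_c(s)$. The transform $\hat f$ is a convolution of nonnegative functions, and $\hat f(0)=\sum\nu=0$. Fejér's identity $|s|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos s\omega}{1-\cos\omega}\,d\omega$ gives

$$-\sum_sf(s)|s|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\hat f(\omega)}{1-\cos\omega}\,d\omega\ge\frac{f(0)}2=\frac{\rho(0)P_c(0)}2 .$$

Finally, $P_n(0)=\frac1{2\pi}\int\hat\rho^{\,n}$ is log-convex in $n$, so $P_c(0)/P_{c-1}(0)\ge P_2(0)/\rho(0)$. Thus $\varepsilon\ge\varepsilon_0/c$ with $\varepsilon_0=P_2(0)/(2\bar k)$. □

## B Proof of Theorem 5

Scale the weights so that $W=1$, and let member 1 have the largest weight $w$. Then $c\ge1/w$. The letter $C$ and all implied constants depend only on $S$ and $K$, and $w$ is taken small in terms of them. We identify a payment vector with the affine function on $\mathbb R^{m-1}$ that takes those values at the vertices of $\Delta$.

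**Step 1: Extending $G$.** Multiply the function in (R1) by a smooth cutoff that equals one on an open neighborhood $O$ of $K$. Choose finitely many closed balls that contain $K$ in their interiors and whose intersection lies in $O$. For each ball, with center $o$, add a large multiple of $\psi(|x-o|^2)$. Here $\psi$ is smooth, convex and eventually affine, vanishes up to the squared radius, and has positive derivative beyond it.

The resulting function equals the original near $K$, has positive definite Hessian everywhere, and is quadratic outside a compact set. In this proof we call it $G$, its conjugate $F$, and its gradient $\theta(\cdot)$. Both $G$ and $F$ are strongly convex, their derivatives of each order two or more are bounded, and $\nabla F=\theta^{-1}$. The tangent plane of $G$ with slope $\xi$ is $\langle\xi,x\rangle-F(\xi)$, and it touches at $\nabla F(\xi)$.

**Step 2: The flat bonuses.** Write $z=p_1$. In what follows, $i$ and $k$ range over $2,\dots,c$. Put $\theta_i=\theta(p_i)$ and

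$$\tau=\frac{\sum_kw_k\theta_k}{1-w},\qquad\tau_i=\frac{\sum_{k\ne i}w_k\theta_k}{1-w-w_i},\qquad\alpha_i=\frac{1-w-w_i}{(c-2)(1-w)},$$

$$V=\sum_iw_i|\theta_i-\tau|^2\le C,\qquad\mu=w^2V.$$

Then $\sum_i\alpha_i=1$, $\sum_i\alpha_i\tau_i=\tau$, and $\tau_i-\tau=-w_i(\theta_i-\tau)/(1-w-w_i)$. Since $w_i\le w$ and $c\ge1/w$,

$$\sum_i\alpha_i|\tau_i-\tau|^2\le C\mu.\tag{5}$$

Define $\eta(z)=w\theta(z)+(1-w)\tau$ and

$$J_1=\sum_iw_iF(\theta_i)-(1-w)F(\tau),$$

$$M(z,\sigma)=wF(\theta(z))+(1-w)F(\sigma)-F\big(w\theta(z)+(1-w)\sigma\big).$$

Convexity gives $M\ge0$, and strong convexity gives $J_1\ge V/C$. For $z\in K$, the point in (R2) is $q=\nabla F(\eta(z))$. It minimizes $\Gamma$, so $J=J_1+M(z,\tau)$.

Member $i\ge2$ receives the flat bonus $\alpha_iM(z,\tau_i)$. It is nonnegative and independent of $p_i$, so it is riskless and truthful. These bonuses account for $M(z,\tau)$ up to the error

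$$R(z)=M(z,\tau)-\sum_i\alpha_iM(z,\tau_i).$$

Expand $M(z,\cdot)$ around $\tau$ with an integral remainder. The linear terms cancel. The Hessian

$$\partial_\sigma^2M=(1-w)\nabla^2F(\sigma)-(1-w)^2\nabla^2F\big(w\theta(z)+(1-w)\sigma\big)$$

is bounded, and its first two derivatives in $z$ are $O(w)$. By (5), on all of $\mathbb R^{m-1}$,

$$|R|\le C\mu,\qquad|\nabla R|+\|\nabla^2R\|\le Cw\mu.\tag{6}$$

**Step 3: The remaining bonus.** Fix $p_2,\dots,p_c$, and define

$$\mathcal H(z,y)=R(z)+\langle y,z\rangle+F(\eta(z))-F(\eta(z)+y).$$

Steps 4 and 5 construct a differentiable function $v$ on a ball containing $\Delta$ such that

$$v(z)=\mathcal H(z,\nabla v(z)),\qquad|v|+|\nabla v|\le C\mu,\qquad\nabla v\text{ is }2\mu\text{-Lipschitz}.\tag{7}$$

Given such a $v$, member 1 receives the bonus

$$x\mapsto J_1+v(z)+\langle\nabla v(z),x-z\rangle.$$

This bonus is riskless, because on $\Delta$ it is at least $V/C-Cw^2V\ge0$. It is truthful, because his whole payment is the tangent plane at $z$ of $wG+J_1+v$. That function is strictly convex, since $wG$ has curvature at least $w/C$ and $2\mu\le Cw^2$.

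Now add up all the members' payments. By the definitions of $J_1$, $M$ and $R$, and then by (7), the sum is

$$\langle\eta+\nabla v,x\rangle-F(\eta)-R+v-\langle\nabla v,z\rangle=\langle\eta+\nabla v,x\rangle-F(\eta+\nabla v).$$

This is the tangent plane of $G$ at $Q=\nabla F(\eta+\nabla v)$. We have $|Q-q|\le Cw^2V$, while $q_j\ge\kappa J\ge\kappa V/C$. So for small $w$ the point $Q$ lies in $\Delta$, and in the neighborhood of $K$ where $G$ was not modified. The payments therefore sum to $S(Q)$, and the rule is feasible and complete.

It remains to prove (7). If $V=0$, then $R=0$ and we take $v=0$. So assume $\mu>0$. We use the Lyapunov–Perron method to build a strong stable manifold of the characteristic equations. Solving a Hamilton–Jacobi equation from a stable manifold is a classical device in optimal control (Lukes 1969).

**Step 4: Characteristics.** Put

$$Q(z,y)=\nabla F(\eta(z)+y),\qquad\Psi(z,y)=\nabla R(z)-w\nabla^2G(z)\big[Q(z,y)-Q(z,0)\big].$$

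Then $\mathcal H_y=z-Q$ and $\mathcal H_z=y+\Psi$. The characteristic equations are

$$\dot z=-\mathcal H_y=Q-z,\qquad\dot y=\mathcal H_z-y=\Psi.\tag{8}$$

We first find a rest point. By (6), the map

$$z\mapsto Q(z,0)+w^{-1}[\nabla^2G(z)]^{-1}\nabla R(z)$$

is $Cw$-Lipschitz on $\mathbb R^{m-1}$, so it has a fixed point $z^*$. Let $y^*=\theta(z^*)-\eta(z^*)$. Then $Q(z^*,y^*)=z^*$ and $\Psi(z^*,y^*)=0$. Moreover,

$$|y^*|=|\theta(z^*)-\theta(Q(z^*,0))|\le C\mu.$$

Since $y^*=(1-w)(\theta(z^*)-\tau)$, the point $z^*$ is bounded. So there is a radius $d\ge1$, depending only on $S$ and $K$, for which the ball $|z-z^*|<d$ contains $\Delta$.

On the convex region $|y-y^*|\le\mu$ we have $|y|\le C\mu$. There, by (6),

$$\|Q_z\|\le Cw,\qquad\|Q_y\|\le C,\qquad\|\Psi_z\|\le Cw\mu,\qquad\|\Psi_y\|\le Cw.$$

Use the norm $|(z,y)|_*=|z|+|y|/\mu$. Since $\mu\le Cw$, the map $(Q-z^*,\Psi)$ is $Cw$-Lipschitz on this region in this norm. It vanishes at $(z^*,y^*)$.

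Consider the continuous paths $(z_t,y_t)_{t\ge0}$ satisfying

$$|z_t-z^*|\le2d\,e^{-3t/4},\qquad|y_t-y^*|\le\mu\,e^{-3t/4}.$$

They form a complete metric space under the distance $\sup_te^{3t/4}|\cdot|_*$. Given $z$ with $|z-z^*|<d$, send such a path to

$$\tilde z_t=z^*+e^{-t}(z-z^*)+\int_0^te^{-(t-s)}\big[Q(z_s,y_s)-z^*\big]ds,$$

$$\tilde y_t=y^*-\int_t^\infty\Psi(z_s,y_s)\,ds.$$

We have $\int_0^te^{-(t-s)}e^{-3s/4}ds\le4e^{-3t/4}$ and $\int_t^\infty e^{-3s/4}ds=\frac43e^{-3t/4}$. So for small $w$ this operator maps the space into itself and contracts distances by a factor of at most $1/2$. Its fixed point solves (8) with $z_0=z$. The fixed points for two initial values $z,z'$ satisfy

$$|(z'_t-z_t,\ y'_t-y_t)|_*\le2e^{-3t/4}|z'-z|.\tag{9}$$

Set $Y(z)=y_0$ and $v(z)=\mathcal H(z,Y(z))$. Then $|Y|\le C\mu$, and $Y$ is $2\mu$-Lipschitz by (9). By (6) and the definition of $\mathcal H$, also $|v|\le C\mu$ on the ball.

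**Step 5: $Y$ is the gradient of $v$.** For the two paths in (9), write $a_t=z'_t-z_t$ and $b_t=y'_t-y_t$, and define

$$\Xi(t)=\mathcal H(z'_t,y'_t)-\mathcal H(z_t,y_t)-\langle y_t,a_t\rangle.$$

Along any solution of (8) we have $\frac d{dt}\mathcal H=\langle y,\dot z\rangle$. Hence

$$\dot\Xi=\langle b_t,\dot z'_t\rangle-\langle\dot y_t,a_t\rangle.$$

The second derivatives of $\mathcal H$ are bounded on the region of Step 4. Taylor's theorem, (8) and (9) therefore give

$$\Xi=\langle\dot y_t,a_t\rangle-\langle\dot z_t,b_t\rangle+O\big(e^{-3t/2}|z'-z|^2\big).\tag{10}$$

Adding the last two equations and using $|\dot z'_t-\dot z_t|\le C(|a_t|+|b_t|)$, we find

$$\dot\Xi+\Xi=O\big(e^{-3t/2}|z'-z|^2\big).$$

The velocities $\dot z_t$ and $\dot y_t$ are $O(e^{-3t/4})$, so (10) also shows that $e^t\,\Xi(t)\to0$. Consequently

$$v(z')-v(z)-\langle Y(z),z'-z\rangle=\Xi(0)=-\int_0^\infty e^t(\dot\Xi+\Xi)\,dt=O\big(|z'-z|^2\big).$$

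Thus $\nabla v=Y$, which proves (7) and the theorem. □
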